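\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Limits of the Plug-In Rule]{Minimax Limits of the Plug-In Rule for Counterfactual Distributions with Sparse High-Dimensional Controls}
\author{Claude}
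\date{Autonomous unpublished manuscript}
\keywords{counterfactual distribution, plug-in property, minimax lower bound, propensity score, sparsity, honest inference, local treatment effects}

\begin{abstract}
Belloni, Chernozhukov, Fern\'andez-Val, and Hansen (2017) estimate a counterfactual distribution once, using high-dimensional controls, and obtain many treatment effects from it by plugging in. We determine how far this strategy can be taken. The outcome lies in $[0,1]^d$ and has a $\gamma$-H\"older conditional density. The targets are the counterfactual means of all $\beta$-H\"older functions, where exponent zero means bounded. The propensity score satisfies overlap and is $s$-sparse in $p\geq n^5$ controls, up to an error of $n^{-1/2}$. With $k=s\log p\leq n$, each target on its own can be estimated at the rate $n^{-1/2}+k/n$. If one estimated distribution must serve for every target, the minimax rate is
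\[
\frac1{\sqrt n}+\frac kn+\sqrt{\frac kn}\Big(\frac k{n^2}\Big)^{(\beta+\gamma)/(d+4\gamma)}.
\]
Hence plugging in can retain the root-$n$ rate throughout the range $k=o(\sqrt n)$ if and only if $6\beta+2\gamma\geq d$. For Lipschitz targets and bounded densities, this allows six outcomes but not seven. The lower bound holds even when all regressions are exactly sparse, and it covers weighted samples, generative models and posterior draws. The upper bound is attained by inverse probability weighting, with a propensity score found by exhaustive search. Strictly inside the root-$n$ range, and given distribution regressions that converge at the rate $n^{-1/4}$, a modified estimator is efficient for every target.
\end{abstract}

\maketitle

\section{Introduction}

A program evaluation rarely stops at one question. Having adjusted for confounding, a researcher may want the effect on mean wealth, on a poverty rate, or on an index that combines several outcomes. Later readers bring further questions. It is therefore attractive to estimate the distribution of the potential outcomes once and to read all answers from it. Survey weights, synthetic data sets and posterior distributions are used in this way. In a randomized trial the practice costs nothing in the rate, because the empirical distribution of the treated estimates the mean of any given bounded function with error of order $n^{-1/2}$.

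The matter is less clear when there are many controls. Belloni, Chernozhukov, Fern\'andez-Val, and Hansen (2017), hereafter BCFH, apply orthogonal moment conditions to the continuum of outcomes $1(Y\leq u)$. They obtain a root-$n$ estimator of the counterfactual distribution function, uniformly over approximately sparse models in which $s\log p$ is smaller than $\sqrt n$ by a logarithmic factor. Here $p$ is the number of controls and $s$ is the number that matter. They then plug this estimator into functionals that are differentiable in the supremum norm. For a scalar outcome, the linear functionals of this kind are the means of functions of bounded variation. Other means can be handled by running the procedure again with a new outcome. The answers so obtained need not agree with any one distribution.

In this paper, we ask how large a class of means can be served by a single estimated distribution, however it is constructed. The outcome lies in $[0,1]^d$ and has a $\gamma$-H\"older conditional density. The propensity score satisfies overlap and is $s$-sparse up to an error of $n^{-1/2}$. The targets are the counterfactual means of the $\beta$-H\"older functions $\phi$. We require accuracy for one $\phi$ at a time, as in the randomized trial, but the estimator is not told which.

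The \textit{first main contribution} is a lower bound. Let $k=s\log p\leq n$ and $p\geq n^5$. Every estimated distribution has, for some law and some $\phi$, an error of order at least
\begin{equation}\label{eq:rate}
r_n:=\frac1{\sqrt n}+\frac kn+\sqrt{\frac kn}\Big(\frac k{n^2}\Big)^{\kappa},\qquad \kappa:=\frac{\beta+\gamma}{d+4\gamma}.
\end{equation}
An estimator designed for a given $\phi$ pays only the first two terms. The third is the cost of plugging in. If $6\beta+2\gamma<d$, it rules out the root-$n$ rate at sparsity levels that BCFH allow. If $\beta=\gamma=0$, it equals $\sqrt{k/n}$, the error of the propensity score itself, so that orthogonalization gains nothing even for a scalar outcome. These conclusions hold even if the regression of every function of the outcome is exactly sparse and linear.

The \textit{second main contribution} is an estimator that attains $r_n$ without logarithmic loss. It needs no model for how the outcome depends on the controls, and no eigenvalue conditions. The usual doubly robust remainder is a product of two estimation errors. The last term of \eqref{eq:rate} is instead the product of an estimation rate and a \emph{testing} rate. Indeed, for $\beta=0$ its second factor is Ingster's goodness-of-fit rate with $n$ replaced by $n/\sqrt k$. We reach it by estimating only the distances between the outcome distributions that different propensity scores would produce. We then select a propensity score that is accurate in this geometry.

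If $k=o(n^{1/2}\wedge n^{4\kappa/(1+2\kappa)})$ and distribution regressions converge at the rate $n^{-1/4}$, a modified estimator is efficient for every $\phi$ and gives honest confidence intervals. Both estimators search over all sparse models. They show that the lower bound is sharp, and we do not claim that they can be computed in polynomial time.

\subsection*{Links to the literature}
Bickel and Ritov (2003) introduced the plug-in property and showed that a rate-optimal density estimator cannot have it for all bounded linear functionals. Ritov, Bickel, Gamst, and Kleijn (2014) drew consequences for Bayesian procedures. Their obstruction comes from the need to smooth. We do not ask for a good density estimate, and our obstruction disappears when the propensity score is known.

Several methods aim to remove the bias for many causal parameters at once. They include the undersmoothed highly adaptive lasso (van der Laan, Benkeser, and Cai, 2023), multicalibration (Kim et al., 2022), and kernel debiased plug-in estimation (Cho et al., 2024). The last of these assumes that the second-order remainder is negligible for the parameter at hand. Kennedy, Balakrishnan, and Wasserman (2023) and Luedtke and Fukumizu (2025) estimate counterfactual densities and generative models, with remainders that are products of nuisance errors. Our lower bound applies to the distributions produced by any such method.

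For a single scalar parameter, the term $k/n$ is familiar from Cai and Guo (2017). Wang and Shah (2020) obtain the root-$n$ rate with a sparse logistic propensity score and an arbitrary outcome regression, using a correction that is recomputed for each outcome. The rate for a given $\phi$ should be credited to this line of work; see also Athey, Imbens, and Wager (2018) and Gu et al.\ (2026). From Wang and Shah we borrow the idea of replacing an object that cannot be estimated by any solution of constraints that it satisfies. Our lower bound uses random bumps and second moments, as in Ingster and Suslina (2003) and Robins et al.\ (2009). We have not found the third term of \eqref{eq:rate}, as either an upper or a lower bound, in earlier work.

\subsection*{Plan of the Paper}
Section 2 describes the model and the targets. Section 3 constructs the estimator in three steps. Section 4 states the main results, and Section 5 gives a general theorem from which the upper bounds follow. Notation, tools and proofs are in Appendices A--D.

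\section{The Treatment Effects Setting and Target Parameters}

\subsection{Observables and Reduced Form Parameters}
We observe $n$ i.i.d.\ copies of $W=(Y,D,Z,X)$ with law $P$. The outcome $Y$ lies in $\mY=[0,1]^d$, and the treatment $D$ and the instrument $Z$ are binary. The vector $X\in[-1,1]^p$ holds the rescaled controls, including any transformations and interactions. For bounded measurable $\phi$, put
\[
m(x):=\Pr_P(Z=1\mid X=x),\qquad g_\phi(x):=\E_P[D\phi(Y)\mid Z=1,X=x],
\]
\[
\alpha_P(\phi):=\E_P[g_\phi(X)].
\]
The map $\phi\mapsto\alpha_P(\phi)$ is a measure on $\mY$. If $D=Z$ and the treatment is exogenous given $X$, it is the law of the treated potential outcome. In general, let $\alpha_P^{0}$ be defined with $Z=0$ in place of $Z=1$. Under the usual instrumental variable assumptions, the treated potential outcome of compliers has the law
\begin{equation}\label{eq:lasf}
\theta_P(\phi):=\frac{\alpha_P(\phi)-\alpha^0_P(\phi)}{\alpha_P(1)-\alpha^0_P(1)}.
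\end{equation}
Replacing $D$ by $1-D$ gives the untreated one. We therefore concentrate on $\alpha_P$.

\subsection{The Model}
Let $\mH^0(B)$ be the set of measurable functions on $\mY$ bounded by $B$. For $\beta>0$, let $\mH^\beta(B)$ be the H\"older ball of radius $B$, as defined in Appendix A. Write $\mH^\beta=\mH^\beta(1)$. We fix $d\geq1$, $\beta,\gamma\geq0$, $0<c'\leq1/4$ and $B\geq2$. We also fix a link $\Lambda$, which is the identity, logistic or probit function. Throughout, $s\geq2$ and $p\geq n$ may depend on $n$, and $k:=s\log p\leq n$.

\begin{assumption}[The Model $\mP_n$]\label{ass:model}
(i) $c'\leq m\leq1-c'$. (ii) There is $\zeta\in\R^p$ with $\|\zeta\|_0\leq s$, $\|\zeta\|_\infty\leq p$ and $\|m(X)-\Lambda(X'\zeta)\|_{P,2}\leq n^{-1/2}$. (iii) There is $q\geq0$ such that $q(\cdot\mid x)\in\mH^\gamma(B)$ and $g_\phi(x)=\int\phi(y)q(y\mid x)\,dy$ for all $x$ and $\phi$.
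\end{assumption}

The lower bound uses a smaller model $\mP_n^0\subset\mP_n$. In it, $D=Z$ and $m(X)=\Lambda(X'\zeta)$ exactly. Moreover, for every bounded $\phi$ and each $z$, the regression $\E_P[\phi(Y)\mid Z=z,X]$ is exactly linear in $X$ with at most $s$ nonzero coefficients.

\begin{remark}[\textbf{Relation to the conditions of BCFH}]
Part (ii) allows less approximation error in the propensity score than BCFH do. On the other hand, part (iii) leaves the dependence of the outcome on $X$ unrestricted. Under these conditions each target is root-$n$ estimable when $k\lesssim\sqrt n$, so that any further loss is due to plugging in. \qed
\end{remark}

\subsection{The Plug-In Rule}
\begin{definition}[\textbf{Distribution Estimator}]
A distribution estimator $\hat\alpha$ is a finite signed measure on $\mY$ computed from the data, possibly with independent randomization. It attains the rate $a_n$ on a model if
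\begin{equation}\label{eq:attain}
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{P}\ \sup_{\phi\in\mH^\beta}\ \Pr_P\big(|\hat\alpha(\phi)-\alpha_P(\phi)|>Ca_n\big)=0,
\end{equation}
where $P$ ranges over the model.
\end{definition}

The supremum over $\phi$ is outside the probability. If $m$ were known, inverse probability weighting would attain $n^{-1/2}$ for all $\beta$, $\gamma$ and $d$. No Donsker condition would be needed.

\section{Estimation of the Counterfactual Distribution}

Split the sample into three folds of size $\nu$ and a fourth fold holding the rest. Let $\En_j$ denote the average over fold $j$. The first three folds produce a propensity score $\hat m$, and the estimator is
\begin{equation}\label{eq:ipw}
\hat\alpha(\phi):=\En_4\big[ZD\phi(Y)/\hat m(X)\big].
\end{equation}
Given $\hat m$, its bias is $\langle\hat b,\phi\rangle=\int\hat b\phi$, where
\begin{equation}\label{eq:bias}
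\hat b(y):=\int\Big(\frac{m(x)}{\hat m(x)}-1\Big)q(y\mid x)\,dP_X(x).
\end{equation}
We want $\hat b$ to be much smaller than $\hat m-m$, in a seminorm $\|A\hat b\|$ suited to the targets.

The construction has four inputs:
\begin{itemize}
\item a finite set $\mM$ of candidate propensity scores with values in $[c',1]$;
\item a number $K\geq1\vee\log|\mM|$;
\item an operator $Af=\int\chi(y)f(y)\,dy$, where $\chi:\mY\to\R^r$ is bounded and $r$ is finite;
\item a positive bound $\sigma\geq\sup_x\|Aq(\cdot\mid x)\|$.
\end{itemize}
Put $H=\lceil192K\rceil$. If $2H>\nu$, take any $\hat m\in\mM$. Otherwise proceed as follows.

\subsection{First Step: Listing the Plausible Propensity Scores}
Let $\bar m$ minimize $\En_1[(Z-m'(X))^2]$ over $m'\in\mM$. Let $\mM_0$ contain the candidates whose criterion is within $28K/\nu$ of the minimum. Put $\mF=\{m'-m'':m',m''\in\mM_0\}$.

\subsection{Second Step: Measuring How Much the Choice Matters}
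For $h\in\mF$, consider the random vector
\[
V_h:=ZD\,h(X)\chi(Y)/\bar m(X)^2 .
\]
To first order, and up to sign, its mean is the change in $A\hat b$ when the propensity score changes by $h$. This mean has too many coordinates to be estimated well, but its length is easier to estimate.

From fold 2, form $2H$ disjoint blocks of size $\lfloor\nu/(2H)\rfloor$. For $a,b\in[H]$, let $U_{ab}$ be the inner product of the averages of $V_h$ over blocks $a$ and $H+b$. Let $\hat t_h$ be a value of $t$ that solves
\begin{equation}\label{eq:that}
\min_{t\in\R}\ \min_{\substack{\mathcal I,\mathcal J\subset[H]\\|\mathcal I|,|\mathcal J|\geq3H/4}}\ \max_{\mathcal I'\subset\mathcal I,\ \mathcal J'\subset\mathcal J}\ \Big|\sum_{a\in\mathcal I'}\sum_{b\in\mathcal J'}(U_{ab}-t)\Big|.
\end{equation}
This is a trimmed U-statistic for the squared length. The trimming makes it reliable for all $h\in\mF$ at once.

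\subsection{Third Step: Selecting the Propensity Score}
For a positive semidefinite $\nu\times\nu$ matrix $S$ and a function $f$ of $W$, let $\|f\|_S^2=\nu^{-2}\sum_{i,l}S_{il}f(W_i)f(W_l)$, with $i$ and $l$ running over fold 3. Choose
\begin{align}
\hat S&\in\arg\min\Big\{\max_{h\in\mF}\big(\hat t_h-3\|h\|_S^2\big):\ S\succeq0,\ \max_iS_{ii}\leq\sigma^2/c'^4\Big\},\label{eq:S}\\
\hat m&\in\arg\min_{m'\in\mM_0}\|Z-m'\|_{\hat S}.\label{eq:mhat}
\end{align}
The objective in \eqref{eq:S} makes the seminorm detect the differences that matter for the outcome. The constraint on the diagonal keeps the noise in \eqref{eq:mhat} of order $\sigma\nu^{-1/2}$, however many candidates there are. The matrix $\hat S$ uses the controls in fold 3, but not the instruments.

\subsection{Inputs for the Sparse Model}\label{sec:inputs}
Let $\mM$ consist of the functions $\Lambda(x'\zeta)$, truncated to $[c',1]$, with $\zeta\in p^{-2}\mathbb Z^p$, $\|\zeta\|_0\leq s$ and $\|\zeta\|_\infty\leq p$. Take $K=5k$, $\sigma=B$ and $\nu=\lfloor n/4\rfloor$.

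Let $\Pi_j$ be the $L^2(\mY)$ projection onto piecewise polynomials of degree at most $\lceil\beta\vee\gamma\rceil$ on dyadic cubes of side $2^{-j}$. Put $\Pi_{-1}=0$ and $Q_j=\Pi_j-\Pi_{j-1}$. Let $J$ be the least integer with $2^{J(d+4\gamma)}\geq n^2/k$, and let $\beta_0=\beta\wedge(d/6)$. Take
\begin{equation}\label{eq:A}
A=\sum_{j=0}^J\lambda_jQ_j,\qquad\lambda_j=2^{-\beta_0j+\beta_0\min(j,J-j)/4}.
\end{equation}
We identify the range of $\Pi_J$ with $\R^r$ through an orthonormal basis.

\section{Theory: The Minimax Rate of the Plug-In Rule}

We begin with the lower bound. Recall $r_n$ and $\kappa$ from \eqref{eq:rate}.

\begin{theorem}[\textbf{Lower Bound for Distribution Estimators}]\label{thm:lower}
Suppose that $p\geq n^5$. There are $c>0$ and $n_0$, depending only on $(d,\beta,\gamma)$, with the following property. For $n\geq n_0$ and every distribution estimator $\hat\alpha$, there are $P\in\mP_n^0$ and $\phi\in\mH^\beta$ such that
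\[
\Pr_P\big(|\hat\alpha(\phi)-\alpha_P(\phi)|\geq c\,r_n\big)\geq1/4 .
\]
\end{theorem}

\begin{theorem}[\textbf{Matching Upper Bound}]\label{thm:upper}
(a) The estimator \eqref{eq:ipw}, with the inputs of Section \ref{sec:inputs}, attains the rate $r_n$ on $\mP_n$. Its bias satisfies $\sup_{\phi\in\mH^\beta}|\langle\hat b,\phi\rangle|=O_P(r_n)$ uniformly in $P\in\mP_n$.

(b) If $\phi\in\mH^0$ is given and $A$ is replaced by $f\mapsto\langle\phi,f\rangle$, then $\hat\alpha(\phi)-\alpha_P(\phi)=O_P(n^{-1/2}+k/n)$ uniformly in $P\in\mP_n$ and $\phi$.
\end{theorem}

Thus, for $p\geq n^5$, the minimax rate is $r_n$ on every model between $\mP_n^0$ and $\mP_n$. In particular, sparsity of the outcome regressions does not improve it.

\begin{corollary}[\textbf{Exact Range of the Root-$n$ Rate}]\label{cor:range}
Suppose that $p\geq n^5$.

(a) Some distribution estimator attains $n^{-1/2}$, on $\mP_n^0$ or on $\mP_n$, if and only if
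\[
k=O\big(n^{1/2}\wedge n^{4\kappa/(1+2\kappa)}\big).
\]
This reduces to $k=O(\sqrt n)$ if and only if $6\beta+2\gamma\geq d$.

(b) Suppose that $\sqrt n\,r_n\to\infty$. For every sequence of distribution estimators there is a $\phi\in\mH^\beta$, not depending on $n$, such that $\sqrt n(\hat\alpha(\phi)-\alpha_P(\phi))$ is not $O_P(1)$ uniformly in $P\in\mP^0_n$.

(c) For $n\geq n_0$ and every prior, there are $P\in\mP_n^0$ and $\phi\in\mH^\beta$ such that the posterior probability of $\{P':|\alpha_{P'}(\phi)-\alpha_P(\phi)|\geq c\,r_n\}$ has expectation at least $1/4$ under $P$.
\end{corollary}

The table lists some cases of part (a). The last column gives the largest order of $k$ at which the root-$n$ rate is attainable.

\begin{center}
\begin{tabular}{lll}
\hline
Targets & Conditional density & Largest order of $k$\\
\hline
Lipschitz functions & bounded & $n^{1/2}$ if $d\leq6$; otherwise $n^{4/(d+2)}$\\
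Lipschitz functions & Lipschitz & $n^{1/2}$ if $d\leq8$; otherwise $n^{8/(d+8)}$\\
bounded functions & Lipschitz & $n^{1/2}$ if $d\leq2$; otherwise $n^{4/(d+6)}$\\
bounded functions & bounded & none; the rate is $\sqrt{k/n}$\\
\hline
\end{tabular}
\end{center}

Inside this range one distribution can also be efficient for all targets. Write $g_u$ for $g_\phi$ when $\phi(y)=1(y\leq u)$. The efficient influence function in the nonparametric model is (Hahn, 1998)
\[
\psi_\phi(W):=Z\{D\phi(Y)-g_\phi(X)\}/m(X)+g_\phi(X)-\alpha_P(\phi).
\]

\begin{assumption}[Distribution Regression]\label{ass:dr}
For each $u\in\mY$ there is an estimator $\hat g_u$ with values in $[0,1]$ with the following property. When it is computed from any fixed positive fraction of the sample, $\|\hat g_u-g_u\|_{P,2}=O_P(n^{-1/4})$ uniformly over a given model $\mP'_n\subset\mP_n$.
\end{assumption}

Sections 4 and 6 of BCFH give sparsity and design conditions under which Lasso and Post-Lasso converge this fast.

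\begin{theorem}[\textbf{Simultaneous Efficiency and Honest Intervals}]\label{thm:eff}
Suppose that Assumption \ref{ass:dr} holds and that $k=o(n^{1/2}\wedge n^{4\kappa/(1+2\kappa)})$. There are a distribution estimator $\tilde\alpha$ and variance estimators $\hat v_\phi$ such that, uniformly in $P\in\mP'_n$ and $\phi\in\mH^\beta$,
\[
\sqrt n\big(\tilde\alpha(\phi)-\alpha_P(\phi)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\phi(W_i)+o_P(1),\qquad\hat v_\phi=\E_P[\psi_\phi^2]+o_P(1).
\]
The resulting normal intervals have asymptotically exact coverage, uniformly over the pairs $(P,\phi)$ for which $\E_P[\psi_\phi^2]$ exceeds a fixed positive constant.
\end{theorem}

\begin{remark}[\textbf{Local treatment effects}]
The rate $r_n$ carries over to \eqref{eq:lasf}. For the upper bound, suppose that Assumption \ref{ass:model}(iii) also holds given $Z=0$ and that the denominator is bounded away from zero. Estimate $\alpha_P^0$ by using $1-Z$ and $1-\Lambda$, and take the ratio. The result is again a signed measure. For the lower bound, $\theta_P=\alpha_P$ on $\mP_n^0$. The untreated potential outcome is uniform under every law in the proof, so the bound also applies to the difference between the two potential outcome distributions. \qed
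\end{remark}

\begin{remark}[\textbf{Orthogonality alone does not reach the boundary}]\label{com:orth}
Let $\gamma=0$ and $\beta<d$. Nuisance estimators can have errors $o(n^{-1/4})$, uniformly in $u$ and $x$, while the orthogonal estimator of the distribution function is not root-$n$ consistent for the targets in $\mH^\beta$. Appendix D.5 gives an example with $s=2$. So these rates alone do not cover Lipschitz functions of two outcomes, whereas Theorem \ref{thm:eff} covers six. \qed
\end{remark}

\begin{remark}[\textbf{Open questions}]
We have not optimized the exponent in $p\geq n^5$, and the rate may be better for small $p$. We also do not know the best rate in polynomial time, or the rate when the approximation error in the propensity score is larger than $n^{-1/2}$. The lower bound remains valid in these last two cases. \qed
\end{remark}

\section{General Theory: Selecting Weights That Are Accurate for the Outcome}

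The construction of Section 3 uses sparsity only through the size of $\mM$. The next result therefore applies to other classes of propensity scores, and $X$ may take values in any measurable space. Write $\|A\|_4=\|AA^*\|_F^{1/2}$ for the $\ell_4$ norm of the singular values of $A$.

\begin{assumption}[General Conditions]\label{ass:gen}
(i) $m\geq c'$ and $0\leq q\leq B$. (ii) The inputs are as listed in Section 3, with $\|A\|_\op\leq1$ and $\sigma\leq B$. (iii) Some $m^\circ\in\mM$ satisfies $\|m^\circ-m\|_{P,2}\leq2\nu^{-1/2}$.
\end{assumption}

\begin{theorem}[\textbf{Bias of the Selected Weights}]\label{thm:gen}
Under Assumption \ref{ass:gen}, there is $C$ depending only on $(c',B)$ such that, for every $\tau\geq1$, with probability at least $1-C/\tau-Ce^{-K}$,
\[
\|\hat m-m\|_{P,2}\leq C\sqrt{\frac K\nu},\qquad
\|A\hat b\|\leq C\Big(\frac{\tau\sigma}{\sqrt\nu}+\frac K\nu+\frac{K^{3/4}\|A\|_4}{\nu}\Big).
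\]
\end{theorem}

For example, let $A$ be the projection onto $N$ orthonormal functions of the outcome. The last term is then $K^{3/4}N^{1/4}/\nu$. When $K\asymp\sqrt\nu$, one set of weights makes the Euclidean norm of $N\asymp\sqrt\nu$ biases as small as a single standard error.

\appendix

\section{Notation}

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the Lebesgue $L^2$ norm for functions on $\mY$, with inner product $\langle\cdot,\cdot\rangle$. The $L^2(P)$, operator and Frobenius norms are $\|\cdot\|_{P,2}$, $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\|\zeta\|_0$ counts nonzero entries. Norms and expectations of estimated functions hold these functions fixed. Minimizers are chosen measurably.

For $\beta>0$, let $\underline\beta$ be the largest integer strictly below $\beta$. A function lies in $\mH^\beta(B)$ if its derivatives of orders $0,\dots,\underline\beta$ are bounded by $B$, and those of order $\underline\beta$ are H\"older continuous with exponent $\beta-\underline\beta$ and constant $B$.

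The constants in $\lesssim$, and those denoted by $C$, depend only on $(d,\beta,\gamma,c',B)$. Uniformity of $O_P$ and $o_P$ always means a supremum outside the probability, as in \eqref{eq:attain}.

\section{Key Tools: Probabilistic Inequalities}

Besides the Bernstein and Paley--Zygmund inequalities, we use three standard facts.

\textbf{(T1)} (Pinelis, 1994). Let $\xi_1,\dots,\xi_\nu$ be independent centered vectors in a Hilbert space, with $\|\xi_i\|\leq M$ and $\E\|\xi_i\|^2\leq v^2$. With probability at least $1-2e^{-x}$, their average has norm at most $C(v\sqrt{x/\nu}+Mx/\nu)$, where $C$ is absolute.

\textbf{(T2)} (McDiarmid, 1998). In a product of $N$ probability spaces, let $\mathcal E$ have probability at least $1/2$. The Hamming distance from a random point to $\mathcal E$ is at least $x$ with probability at most $2e^{-x^2/(2N)}$.

\textbf{(T3)} (Symmetrization and contraction; Ledoux and Talagrand, 1991). Let $\xi_1,\dots,\xi_H$ be i.i.d.\ centered vectors with covariance $\Sigma_0$, and let $\epsilon_a$ be independent random signs. For a bounded set $T$,
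\[
\E\sup_{t\in T}\sum_a|\langle t,\xi_a\rangle|\leq H\sup_{t\in T}\|\Sigma_0^{1/2}t\|+2\,\E\sup_{t\in T}\Big\langle t,\sum_a\epsilon_a\xi_a\Big\rangle .
\]

The next lemma analyzes \eqref{eq:that}. A median of U-statistics over blocks, as in Joly and Lugosi (2016), would give $H$ in place of $\sqrt H$ in the last term. Step 1 follows the approach of Rudelson and Vershynin (2007) to cut norms.

\begin{lemma}[\textbf{Estimation of a Squared Length}]\label{lem:length}
Let $\hat t$ be computed by \eqref{eq:that} from $\nu\geq2H$ i.i.d.\ vectors with mean $\mu$ and covariance $\Sigma$. With probability at least $1-2e^{-H/64}$,
\[
\big|\hat t-\|\mu\|^2\big|\leq C\Big(\|\mu\|\sqrt{\frac{\|\Sigma\|_\op H}\nu}+\frac{\|\Sigma\|_\op H}\nu+\frac{\|\Sigma\|_F\sqrt H}\nu\Big),
\]
where $C$ is absolute.
\end{lemma}

\textbf{Proof.} \textsc{Step 1.} (A bound in expectation). Let $\xi_a$ and $\xi'_b$ be the centered averages over blocks $a$ and $H+b$. Their covariance is $\Sigma_0\preceq4H\Sigma/\nu$, and
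\[
U_{ab}-\|\mu\|^2=\langle\xi_a,\mu\rangle+\langle\mu,\xi'_b\rangle+\langle\xi_a,\xi'_b\rangle .
\]
Let $\Xi$ be the largest absolute sum of this matrix over a rectangle $\mathcal I\times\mathcal J$. The first two terms contribute at most $2H^2\|\mu\|\|\Sigma_0\|_\op^{1/2}$ to $\E\Xi$.

The third term contributes at most $\E\sup_{t\in T}\sum_b|\langle t,\xi_b'\rangle|$, where $T=\{\sum_ax_a\xi_a:|x_a|\leq1\}$. By (T3), applied given the $\xi_a$, this is at most
\[
H\,\E\sup_{\|u\|\leq1}\sum_a|\langle\Sigma_0^{1/2}u,\xi_a\rangle|+2\sum_a\E\Big|\Big\langle\xi_a,\sum_b\epsilon_b\xi_b'\Big\rangle\Big| .
\]
The second summand is at most $2H^{3/2}\|\Sigma_0\|_F$. By (T3) again, the first is at most $H^2\|\Sigma_0\|_\op+2H^{3/2}\|\Sigma_0\|_F$. Hence $\E\Xi\leq H^2\varepsilon$, where
\[
\varepsilon:=2\|\mu\|\|\Sigma_0\|_\op^{1/2}+\|\Sigma_0\|_\op+4H^{-1/2}\|\Sigma_0\|_F .
\]

\textsc{Step 2.} (Trimming). The event $\mathcal E=\{\Xi\leq2H^2\varepsilon\}$ has probability at least $1/2$. Apply (T2) to the $2H$ blocks. With probability at least $1-2e^{-H/64}$, the data differ from a point of $\mathcal E$ in at most $H/4$ blocks. Keeping the unchanged rows and columns shows that the criterion in \eqref{eq:that} is then at most $2H^2\varepsilon$ at $t=\|\mu\|^2$. The same bound holds at $\hat t$, for its own rows and columns.

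The two choices share at least $H/2$ rows and $H/2$ columns. Summing over the shared rectangle gives $(H^2/4)\,|\hat t-\|\mu\|^2|\leq4H^2\varepsilon$. \qed

\section{Proofs for Section 5}

\subsection{Proof of Theorem \ref{thm:gen}}
\textsc{Step 0.} (Preparation). If $2H>\nu$, then $K/\nu$ is bounded away from zero. Both claims then follow from $|\hat m-m|\leq1$ and $\|A\hat b\|\leq B/c'$. So assume that $2H\leq\nu$, and put $\rho=\sqrt{K/\nu}$.

\textsc{Step 1.} (The list). For $m'\in\mM$, let $\ell_{m'}=(Z-m')^2-(Z-m)^2$. It is bounded by one, has mean $\|m'-m\|_{P,2}^2$, and has second moment at most four times its mean. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-K}$,
\[
\big|\En_1\ell_{m'}-\|m'-m\|_{P,2}^2\big|\leq\tfrac12\|m'-m\|_{P,2}^2+11\rho^2\quad\text{for all }m'\in\mM .
\]
Then $\En_1\ell_{m'}\geq-11\rho^2$ for all $m'$, and $\En_1\ell_{m^\circ}\leq17\rho^2$. It follows that
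\begin{equation}\label{eq:list}
m^\circ\in\mM_0,\qquad\|m'-m\|^2_{P,2}\leq112\rho^2\quad\text{for all }m'\in\mM_0 .
\end{equation}
This proves the first claim. From now on we condition on fold 1 and assume \eqref{eq:list}. Then $|\mF|\leq e^{2K}$, and each $h\in\mF$ has $|h|\leq1$ and $\|h\|_{P,2}\lesssim\rho$.

\textsc{Step 2.} (The distances). Put
\[
\Gamma(x):=\frac{m(x)}{\bar m(x)^2}\,Aq(\cdot\mid x),\qquad\mu_h:=\E_P[V_h]=\E_P[h(X)\Gamma(X)] .
\]
Then $\|\Gamma(x)\|\leq\sigma/c'^2$. For $u\in\R^r$,
\[
\E_P\langle u,V_h\rangle^2\leq c'^{-4}\,\E_P\Big[h(X)^2\int\langle u,\chi(y)\rangle^2q(y\mid X)\,dy\Big]\lesssim\rho^2\|A^*u\|^2 .
\]
So the covariance of $V_h$ is at most $C\rho^2AA^*$. Its operator norm is $\lesssim\rho^2$, and its Frobenius norm is $\lesssim\rho^2\|A\|_4^2$. Apply Lemma \ref{lem:length} and a union bound, and use $C\rho^2\|\mu_h\|\leq\frac12\|\mu_h\|^2+\frac12C^2\rho^4$. With probability at least $1-2e^{-K}$,
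\begin{equation}\label{eq:dist}
\big|\hat t_h-\|\mu_h\|^2\big|\leq\tfrac12\|\mu_h\|^2+\eta^2\quad\text{for all }h\in\mF,
\end{equation}
where $\eta:=C(\rho^2+K^{3/4}\|A\|_4/\nu)$.

\textsc{Step 3.} (The matrix). Apply (T1) with $x=3K$, enlarging the constant in $\eta$ if needed. With probability at least $1-2e^{-K}$, we have $\|\En_3[h\Gamma]-\mu_h\|\leq\eta$ for all $h\in\mF$.

The matrix $S^*_{il}=\langle\Gamma(X_i),\Gamma(X_l)\rangle$ is feasible in \eqref{eq:S}, and $\|h\|_{S^*}=\|\En_3[h\Gamma]\|$. By \eqref{eq:dist},
\[
\hat t_h\leq\tfrac32\|\mu_h\|^2+\eta^2\leq3\|h\|_{S^*}^2+4\eta^2 .
\]
The minimum in \eqref{eq:S} is therefore at most $4\eta^2$. Using \eqref{eq:dist} once more,
\begin{equation}\label{eq:dom}
\|\mu_h\|^2\leq2\hat t_h+2\eta^2\leq6\|h\|_{\hat S}^2+10\eta^2\quad\text{for all }h\in\mF .
\end{equation}

\textsc{Step 4.} (The selection). Condition also on fold 2 and on the controls in fold 3. Then $\hat S$ is fixed, and the variables $Z_i-m(X_i)$ are independent and centered. So the conditional mean of $\|Z-m\|_{\hat S}^2$ is at most $\operatorname{tr}\hat S/\nu^2\lesssim\sigma^2/\nu$.

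All entries of $\hat S$ are bounded in absolute value by $\sigma^2/c'^4$. Hence $\|m-m^\circ\|_{\hat S}\lesssim\sigma\En_3|m-m^\circ|$, which has mean $\lesssim\sigma\nu^{-1/2}$. By Markov's inequality, $\|Z-m^\circ\|_{\hat S}\leq\tau\sigma\nu^{-1/2}$ with probability at least $1-C/\tau$.

Put $h=m^\circ-\hat m\in\mF$. By \eqref{eq:mhat}, $\|h\|_{\hat S}\leq2\|Z-m^\circ\|_{\hat S}$. So \eqref{eq:dom} gives $\|\mu_h\|\lesssim\tau\sigma\nu^{-1/2}+\eta$.

\textsc{Step 5.} (Linearization). For this $h$, we have $A\hat b-\mu_h=\E_P[e(X)Aq(\cdot\mid X)]$, where
\[
e=(m-\hat m)\Big(\frac1{\hat m}-\frac m{\bar m^2}\Big)+(m-m^\circ)\frac m{\bar m^2}.
\]
Now $|1/\hat m-m/\bar m^2|\lesssim|\hat m-m|+|\bar m-m|$. By \eqref{eq:list} and the Cauchy--Schwarz inequality, $\E_P|e|\lesssim\rho^2+\nu^{-1/2}$. Thus $\|A\hat b-\mu_h\|\lesssim\sigma(\rho^2+\nu^{-1/2})$, and the second claim follows. \qed

\section{Proofs for Section 4}

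\subsection{Proof of Theorem \ref{thm:lower}}
\textsc{Step 1.} (A family of laws). Put $s_0=s-1$ and $p_0=\lfloor(p-1)/s_0\rfloor\geq p/(4s_0)$. Under the reference law $P_0$, the following variables are independent and uniform: $Y\in\mY$, $Z\in\{0,1\}$, a category $G\in[s_0]$, and $R\in\{-1,1\}^{p_0}$. Set $D=Z$. The controls are a constant, the interactions $1(G=a)R_b$ for $a\in[s_0]$ and $b\in[p_0]$, and independent signs in any remaining coordinates. They are orthogonal under $P_0$.

For $j=(j_a)\in[p_0]^{s_0}$, put
\[
h_j(X)=\sum_a1(G=a)R_{j_a}\in\{-1,1\}.
\]
Then $\E_0h_j=0$ and $\E_0[h_jh_{j'}]=t/s_0$, where $t=\#\{a:j_a=j'_a\}$.

Fix a nonzero smooth function $\omega$, supported inside $(0,1)^d$, with $\int\omega=0$. For an integer $M\geq1$, divide $\mY$ into $N=M^d$ equal cubes with lower corners $y_l$. For $v\in\{-1,1\}^N$, put
\[
\omega_v(y)=\sum_lv_l\,\omega(M(y-y_l)).
\]
Scale $\omega$ so that $|\omega|\leq1/2$, $M^{-\beta}\omega_v\in\mH^\beta$ and $M^{-\gamma}\omega_v\in\mH^\gamma$ for all $M$ and $v$. With $\varsigma=\int\omega^2\leq1/4$, we have $\langle\omega_v,\omega_{v'}\rangle=\varsigma\langle v,v'\rangle/N$.

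For $0\leq\eta_Z\leq1/2$ and $0\leq\eta_Y\leq M^{-\gamma}$, let $P_{j,v}$ have the $P_0$-density
\begin{equation}\label{eq:family}
\ell_{j,v}=1+h_j(X)\{Z\eta_Y\omega_v(Y)+(1-Z)\eta_Z\}.
\end{equation}
Under this law,
\[
m=\frac1{2+\eta_Zh_j}\in[2/5,2/3],\qquad q(y\mid x)=1+\eta_Yh_j(x)\omega_v(y),
\]
and $Y$ is uniform given $Z=0$ and $X$. Since $h_j$ takes two values, $\Lambda^{-1}(m)$ is an affine function of $h_j$, with coefficients bounded by one. Every $g_\phi$ is also affine in $h_j$. Such functions use at most $s$ controls, so $P_{j,v}\in\mP_n^0$.

The marginal $P_0$-density of $X$ is $1+\eta_Zh_j/2$. Therefore
\begin{align}
\alpha_{P_{j,v}}(\phi)&=\int\phi+\frac{\eta_Z\eta_Y}2\langle\phi,\omega_v\rangle,\label{eq:target}\\
\E_0[\ell_{j,v}\ell_{j',v'}]&=1+\frac t{2s_0}\Big(\eta_Z^2+\eta_Y^2\varsigma\frac{\langle v,v'\rangle}N\Big).\label{eq:inner}
\end{align}
Let $\pi$ be the uniform prior on $(j,v)$. Put $\delta=1/40$ and $\eta_Z^2=\delta k/n$, and note that $k/s_0\leq2\log p$. For two independent draws from $\pi$, the count $t$ is binomial with parameters $(s_0,1/p_0)$ and is independent of $(v,v')$. Since $\Pr(t=i)\leq(s_0/p_0)^i/i!$,
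\begin{equation}\label{eq:binom}
\E[p^{2\delta t}1(t\geq1)]\leq e^x-1,\qquad x:=4s^2p^{2\delta-1}\to0 .
\end{equation}

\textsc{Step 2.} (The signs are nearly four-wise independent given the data). Take
\[
M=\big\lceil(n^2/(\delta k))^{1/(d+4\gamma)}\big\rceil,\qquad\eta_Y=M^{-\gamma},
\]
so that $N\lesssim n^2/k$. Draw $(j,v)$ from $\pi$ and then draw the sample from $P_{j,v}$. Let $\mD$ denote the sample together with any independent randomization. For $I\subset[N]$ write $v_I=\prod_{l\in I}v_l$, and define
\[
\varepsilon(\mD)^2:=\sum_{1\leq|I|\leq4}\big(\E[v_I\mid\mD]\big)^2 .
\]
We claim that $\E\varepsilon(\mD)\to0$.

Let $L_{j,v}=\prod_i\ell_{j,v}(W_i)$. The data have density $\E_\pi L_{j,v}$ with respect to their law under $P_0$, and $\E[v_I\mid\mD]=\E_\pi[v_IL_{j,v}]/\E_\pi L_{j,v}$. The denominator cancels in $\E\varepsilon(\mD)$. Jensen's inequality then gives
\[
(\E\varepsilon(\mD))^2\leq\sum_{1\leq|I|\leq4}\E_0\big(\E_\pi[v_IL_{j,v}]\big)^2=\E_{\pi\otimes\pi}[\Upsilon F],
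\]
where $\Upsilon=\sum_{1\leq|I|\leq4}v_Iv'_I$ and $F$ is the $n$th power of \eqref{eq:inner}.

The variable $\Upsilon$ is independent of $t$, with $\E\Upsilon=0$ and $\E\Upsilon^2\leq N^4$. If $t=0$, then $F=1$, so this case contributes zero. In general,
\[
0\leq F\leq p^{\delta t}e^{z\langle v,v'\rangle},\qquad z:=\frac{nt\eta_Y^2\varsigma}{2s_0N}.
\]
Since $t\leq s_0$,
\[
Nz^2\leq\frac{n^2t}{64s_0M^{d+4\gamma}}\leq\delta t\log p .
\]
Also $\E[e^{2z\langle v,v'\rangle}\mid t]\leq e^{2Nz^2}$. The Cauchy--Schwarz inequality now gives $\E[\Upsilon F\mid t]\leq N^2p^{2\delta t}$. By \eqref{eq:binom}, $s\leq k$ and $p\geq n^5$,
\[
(\E\varepsilon(\mD))^2\leq N^2(e^x-1)\lesssim n^4p^{2\delta-1}\leq n^{-3/4}.
\]

\textsc{Step 3.} (Using linearity). Let $\phi_v=M^{-\beta}\omega_v\in\mH^\beta$. By \eqref{eq:target}, for all $j$ and $v$,
\[
\alpha_{P_{j,v}}(\phi_v)=\Delta:=\tfrac12\varsigma\eta_ZM^{-\beta-\gamma}\gtrsim\sqrt{k/n}\,(k/n^2)^\kappa .
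\]
Because $\hat\alpha$ is linear, $\hat\alpha(\phi_v)=\langle w,v\rangle$ for a vector $w$ that depends only on $\mD$. Fix $\mD$, and put $T(v)=\langle w,v\rangle-\Delta$ and $\Omega=\|w\|^2+\Delta^2$.

Under $\pi$, the variable $|T|$ is distributed as the absolute value of a sum of random signs with coefficients $(w,\Delta)$. Hence $\E_\pi T^2=\Omega$, $\E_\pi T^4\leq3\Omega^2$ and $\E_\pi T^8\leq105\Omega^4$. Let $f$ be any polynomial in $v$ of degree at most four. Expanding it in the orthonormal system $(v_I)$ and using the Cauchy--Schwarz inequality,
\[
|\E[f\mid\mD]-\E_\pi f|\leq\varepsilon(\mD)\,(\E_\pi f^2)^{1/2}.
\]
Apply this to $T^2$ and $T^4$. When $\varepsilon(\mD)\leq1/100$, we get $\E[T^2\mid\mD]\geq0.98\,\Omega$ and $\E[T^4\mid\mD]\leq3.11\,\Omega^2$. By the Paley--Zygmund inequality at level $1/20$,
\[
\Pr(|T|\geq\Delta/5\mid\mD)\geq0.95^2\cdot0.98^2/3.11>0.27 .
\]
By Step 2, the unconditional probability is at least $1/4$ for large $n$. This probability is an average over $(j,v)$. So some pair $(P_{j,v},\phi_v)$ gives an error of at least $\Delta/5$ with probability at least $1/4$.

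\textsc{Step 4.} (The other two terms). These follow by the usual testing argument, with $\phi=\omega$. Note that $P_0\in\mP_n^0$ and $\alpha_{P_0}(\omega)=0$.

For the term $k/n$, take $M=1$, $v=1$ and $\eta_Y=\eta_Z$, and mix over $j$ only. Then $F\leq p^{2\delta t}$. By \eqref{eq:binom}, the chi-square divergence of the mixture from $P_0^n$ tends to zero. Under every component the target is $\varsigma\delta k/(2n)$.

For the term $n^{-1/2}$, take the law in $\mP^0_n$ with $P_0$-density $1+n^{-1/2}Z\omega(Y)$. Its target is $\varsigma n^{-1/2}$, and the chi-square divergence for the sample is at most $e^{1/8}-1$.

In both cases the total variation distance is below $1/2$ for large $n$. So under one of the laws involved, the error is at least half the separation with probability at least $1/4$. The largest of the three terms is at least $r_n/3$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
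\textsc{Step 1.} (The candidates). For $p\geq3$, we have $|\mM|\leq p^s(2p^3+1)^s\leq e^{5k}$. Rounding $\zeta$ to the grid changes $x'\zeta$ by at most $s/p^2\leq1/n$. The link is 1-Lipschitz, and truncation does not increase the distance to $m$. So Assumption \ref{ass:gen}(iii) holds for every $\nu\leq n$. Also $e^{-K}\to0$.

\textsc{Step 2.} (The operator). In \eqref{eq:A}, $\lambda_j\leq2^{-3j\beta_0/4}$. Hence $\|A\|_\op\leq1$, and $\sigma=B$ is a valid bound. The rank of $Q_j$ is $\lesssim2^{jd}$, and $d-5\beta_0>0$, so
\begin{equation}\label{eq:A4}
\|A\|_4^4\lesssim2^{J(d-4\beta_0)}\sum_{j\leq J}2^{-(J-j)(d-5\beta_0)}\lesssim2^{J(d-4\beta_0)} .
\end{equation}
Let $\phi\in\mH^\beta$. By Taylor's theorem, $\|(\Id-\Pi_j)\phi\|\lesssim2^{-j\beta_0}$ and $\|(\Id-\Pi_j)q(\cdot\mid x)\|\lesssim2^{-j\gamma}$. These bounds are trivial when the exponent is zero. If $\beta>0$, then
\[
\sum_{j\leq J}\lambda_j^{-2}\|Q_j\phi\|^2\lesssim\sum_{j\leq J}2^{-\beta_0\min(j,J-j)/2}\lesssim1 .
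\]
If $\beta=0$, the left side is at most $\|\phi\|^2\leq1$. By the Cauchy--Schwarz inequality, for every $f\in L^2(\mY)$,
\begin{equation}\label{eq:low}
|\langle f,\Pi_J\phi\rangle|\lesssim\|Af\| .
\end{equation}
By \eqref{eq:bias}, we also have
\begin{equation}\label{eq:high}
|\langle\hat b,(\Id-\Pi_J)\phi\rangle|\leq\|(\Id-\Pi_J)\hat b\|\,\|(\Id-\Pi_J)\phi\|\lesssim\|\hat m-m\|_{P,2}\,2^{-J(\beta_0+\gamma)} .
\end{equation}

\textsc{Step 3.} (The rate). Put $e_n=\sqrt{k/n}\;2^{-J(\beta_0+\gamma)}$. Since $2^{J(d+4\gamma)}\asymp n^2/k$, the bound \eqref{eq:A4} gives $k^{3/4}\|A\|_4/n\lesssim e_n$. Theorem \ref{thm:gen}, \eqref{eq:low} and \eqref{eq:high} yield
\[
\sup_{\phi\in\mH^\beta}|\langle\hat b,\phi\rangle|=O_P(n^{-1/2}+k/n+e_n).
\]
If $\beta\leq d/6$, then $e_n$ is at most the third term of $r_n$. Otherwise $(\beta_0+\gamma)/(d+4\gamma)\geq1/6$, and
\begin{equation}\label{eq:geo}
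e_n\leq\sqrt{k/n}\,(k/n^2)^{1/6}=(k/n)^{2/3}(n^{-1/2})^{1/3}\leq r_n .
\end{equation}
Given $\hat m$, the variance of \eqref{eq:ipw} is $\lesssim1/n$. This proves (a).

For (b), we have $\|A\|_\op=\|A\|_4=\|\phi\|\leq1$, and the bias is $A\hat b$. So Theorem \ref{thm:gen} applies directly. \qed

\subsection{Proof of Corollary \ref{cor:range}}
Part (a) follows from the two theorems, because
\[
\sqrt n\,r_n=1+k/\sqrt n+k^{1/2+\kappa}n^{-2\kappa}.
\]
Moreover, $4\kappa/(1+2\kappa)\geq1/2$ is equivalent to $\kappa\geq1/6$, and hence to $6\beta+2\gamma\geq d$.

For (b), choose an increasing sequence $n_i\geq n_0$ with $2^{-i}\sqrt{n_i}\,r_{n_i}\to\infty$. Let $(P_i,\phi_i)$ be given by Theorem \ref{thm:lower} at sample size $n_i$. With independent random signs $\epsilon_i$, put $\phi=\sum_{i\geq1}\epsilon_i2^{-i}\phi_i\in\mH^\beta$. The estimation error is linear in $\phi$. So, given the data and the other signs, at least one value of $\epsilon_i$ makes the absolute error at $\phi$ at least $2^{-i}$ times that at $\phi_i$. The $P_i$-probability of an error of at least $c2^{-i}r_{n_i}$ thus has mean at least $1/8$ over the signs. By Fatou's lemma for bounded sequences, its limit superior is at least $1/8$ for some choice of signs.

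For (c), draw $P'$ from the posterior. Then $\alpha_{P'}$ is a randomized distribution estimator, and Theorem \ref{thm:lower} applies. \qed

\subsection{Proof of Theorem \ref{thm:eff}}
\textsc{Step 0.} (Preparation). The condition on $k$ forces $\beta+\gamma>0$. It also gives $k/n+e_n=o(n^{-1/2})$, where we use \eqref{eq:geo} if $\beta>d/6$.

Let $T_L$ average a function over the dyadic cubes of side $2^{-L}$. There are positive numbers $\sigma_L\to0$ such that, for all $n$, $P\in\mP_n$, $x$ and $\phi\in\mH^\beta$,
\begin{equation}\label{eq:sigmaL}
\|A(\Id-T_L)q(\cdot\mid x)\|\leq\sigma_L,\qquad|g_\phi(x)-g_{T_L\phi}(x)|\leq\sigma_L .
\end{equation}
Indeed, $\|(\Id-T_L)q(\cdot\mid x)\|\lesssim2^{-L(\gamma\wedge1)}$ and $\|(\Id-T_L)\phi\|\lesssim2^{-L(\beta\wedge1)}$. The second quantity in \eqref{eq:sigmaL} is at most the product of these two norms. If $\gamma>0$, the first bound follows as well. If $\beta>0$, then $\|Af\|\leq\|A_\infty f\|$ for the compact self-adjoint operator $A_\infty=\sum_{j\geq0}2^{-3j\beta_0/4}Q_j$. The projections $T_L$ converge strongly to $\Id$, so $\|A_\infty(\Id-T_L)\|_\op\to0$.

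\textsc{Step 1.} (The estimator). Fix $L$ with $\sigma_L\leq1/6$. Construct $\hat m$ as before, but with the operator $A(\Id-T_L)$, with $\sigma=\sigma_L$ and with $\nu=\lfloor\sigma_Ln\rfloor$.

By inclusion and exclusion, $T_L\phi=\sum_uc_u(\phi)1(\cdot\leq u)$ almost everywhere. Here $u$ runs over the corners of the cubes, each $c_u$ is a finite signed measure, and $|c_u(\phi)|\leq2^d$. Compute $\hat g_u$ from fold 1, and put $\hat g_\phi=\sum_uc_u(\phi)\hat g_u$. Define the signed measure
\[
\tilde\alpha_L(\phi):=\En_4\big[Z\{D\phi(Y)-\hat g_\phi(X)\}/\hat m(X)+\hat g_\phi(X)\big],
\]
and let $\hat v_{\phi,L}$ be the sample variance of its summands. In Steps 2 and 3, $L$ is fixed and $n\to\infty$. All $O_P$ and $o_P$ terms are uniform in $(P,\phi)$, and $C$ does not depend on $L$.

\textsc{Step 2.} (Bias). Given the first three folds, the bias is
\[
\langle\hat b,(\Id-T_L)\phi\rangle+\E_P\big[(m/\hat m-1)(g_{T_L\phi}-\hat g_\phi)\big].
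\]
The second term is $O_P(\sqrt{k/n}\;n^{-1/4})=o_P(n^{-1/2})$. For large $n$ we have $J\geq L$, so $T_L(\Id-\Pi_J)=0$. The first term then equals
\[
\langle(\Id-T_L)\hat b,\Pi_J\phi\rangle+\langle\hat b,(\Id-\Pi_J)\phi\rangle .
\]
Use \eqref{eq:low}, \eqref{eq:high} and $\|A(\Id-T_L)\|_4\leq\|A\|_4$, and apply Theorem \ref{thm:gen} with $\tau=\sigma_L^{-1/4}$. Outside an event of probability at most $C\sigma_L^{1/4}+o(1)$, the absolute bias times $\sqrt n$ is at most $C\sigma_L^{1/4}+o_P(1)$.

\textsc{Step 3.} (Linearization). Each summand of $\tilde\alpha_L(\phi)$ equals $\alpha_P(\phi)+\psi_\phi+e$, where
\[
e=Z\{D\phi(Y)-g_\phi\}(1/\hat m-1/m)+(\hat g_\phi-g_\phi)(1-Z/\hat m).
\]
The conditional mean of $e$ is the bias in Step 2. By \eqref{eq:sigmaL}, $\|e\|_{P,2}\leq C\sigma_L+o_P(1)$. Fold 4 has $n_4\geq n/2$ observations. So the conditional variance of $\sqrt n\,\En_4e$ and the conditional mean of $\En_4e^2$ are at most $C\sigma_L^2+o_P(1)$. Finally, $\sqrt n\,\En_4\psi_\phi-n^{-1/2}\sum_{i\leq n}\psi_\phi(W_i)$ is centered, with variance $(n/n_4-1)\E_P[\psi_\phi^2]\leq C\sigma_L$.

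\textsc{Step 4.} (Conclusion). Let $\mathrm{Rem}_{n,L}$ be the sum of the absolute remainders in the two asserted expansions, for $\tilde\alpha_L$ and $\hat v_{\phi,L}$. The functions $\psi_\phi$ are uniformly bounded. Steps 2 and 3 therefore give
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mP'_n}\ \sup_{\phi\in\mH^\beta}\E_P[\mathrm{Rem}_{n,L}\wedge1]=0 .
\]
Taking $L=L_n\to\infty$ slowly enough proves both expansions. The coverage statement follows from the Berry--Esseen theorem. \qed

\subsection{The Example in Comment \ref{com:orth}}
Use \eqref{eq:family} with $s=2$, any $(j,v)$, $\eta_Y=1$ and $\eta_Z=1/N$, where $N\asymp n^{1/4+\epsilon}$ and $\epsilon>0$. Choose $\omega$ to be a product of univariate functions with integral zero. Only a cube containing $u$ can contribute to $\int_{y\leq u}\omega_v$, so this integral is at most $1/N$ in absolute value. Thus $\hat m=1/2$ and $\hat g_u=\prod_iu_i$ have uniform errors $O(1/N)=o(n^{-1/4})$.

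The orthogonal estimator built from them is the distribution function of the measure
\[
\phi\mapsto\int\phi+\frac2n\sum_iZ_i\Big\{\phi(Y_i)-\int\phi\Big\}.
\]
Since $Y$ is uniform given $Z=1$, its value at $\phi_v$ is centered and $O_P(n^{-1/2})$. By \eqref{eq:target}, the target has order $n^{-(1/4+\epsilon)(1+\beta/d)}$. For $\beta<d$ and small $\epsilon$, this is of larger order than $n^{-1/2}$. \qed

\end{document}
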